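\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=25mm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\N}{\mathbb{N}}
\newcommand{\BQP}{P_{\textup{BQP}}}
\newcommand{\LOP}{P_{\textup{LO}}}

\begin{document}
\title{Boolean quadric faces of linear ordering polytopes:\\ a proof by counting inversions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maksimenko proved that, for every $n\in\N$, the linear ordering polytope $\LOP(2n)$ has a face linearly isomorphic to the Boolean quadric polytope $\BQP(n)$.
We give a shorter proof for the same face, based on one count of inversions in four-letter words.
\end{abstract}

\section{Introduction}

Optimizing a quadratic function of $n$ bits is a linear program over the Boolean quadric polytope $\BQP(n)$, also called the correlation polytope~\cite{DL}.
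The linear ordering polytope $\LOP(m)$ plays the same role for the problem of ranking $m$ objects from pairwise comparisons~\cite{GJR}.

Copies of $\BQP(n)$ occur as faces in the polytopes of many hard problems~\cite{M16}, and such a copy transfers lower bounds from $\BQP(n)$ to the larger polytope.
Maksimenko~\cite{M17} found one in $\LOP(2n)$.
His proof, the only one we know of, defines the face by three families of equations.
It eliminates variables and derives a product relation between the remaining ones from three implications.
It then constructs $2^n$ orders by formulas for the positions of the elements.
These orders must be checked against the three equations in four cases, which is left to the reader.

We keep Maksimenko's face and replace the argument.
Its orders retain their form when pairs of elements are erased, and this reduces the theorem to $n=2$.
For $n=2$, one count of inversions shows that the desired orders lie in the face and that no others do.
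The same reduction makes every coordinate a function of two bits, and hence automatically quadratic.
Thus there are no equations to solve and no product relation to force.
The proof uses no outside results.

\section{Main part}

Put $[n]=\{1,\dots,n\}$.
If some linear inequalities hold on a polytope, then the vertices at which all of them are tight form the vertex set of a \emph{face}.
Two polytopes are \emph{linearly isomorphic} if there are mutually inverse bijections between them given by linear maps.
In particular, they are then affinely equivalent.

The \emph{Boolean quadric polytope} $\BQP(n)$ is the convex hull of the vectors
\[
\bm{x}(\bm{s})=(s_is_j)_{1\le i\le j\le n},\qquad \bm{s}\in\{0,1\}^n .
\]
Their coordinates are the bits $s_i=s_i^2$ and the products $s_is_j$, $i<j$.

We write a linear order on $[m]$ as a word $v$ that uses each letter of $[m]$ once.
Letters $k<l$ form an \emph{inversion} if $l$ stands to the left of $k$.
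Let $\bm{y}(v)=(y_{kl})_{1\le k<l\le m}$ be the 0/1-vector that indicates the inversions of $v$.
The \emph{linear ordering polytope} $\LOP(m)$ is the convex hull of all $\bm{y}(v)$.
Indicating the non-inversions, as in~\cite{M17}, gives the same set of vectors, since it amounts to reversing every word.

\begin{lemma}\label{lem:four}
Every linear order on $[4]$ satisfies
\begin{equation}\label{eq:inv}
\sum_{1\le k<l\le 4} y_{kl}\ \ge\ 3y_{14},
\end{equation}
with equality exactly for $1234$, $2341$, $4123$ and $2413$.
\end{lemma}

\begin{proof}
If $1$ precedes $4$, the right side is zero, and only $1234$ has no inversions.
If $4$ precedes $1$, these two letters form an inversion.
Each of $2$ and $3$ then forms an inversion with at least one of them, and with both exactly when it stands between them.
So there are at least three inversions, and exactly three if and only if the word is $23$ with the block $41$ inserted somewhere.
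\end{proof}

Imposing equality in this lemma on suitable quadruples of letters gives the theorem.

\begin{theorem}[Maksimenko~\cite{M17}]\label{thm:main}
For every $n\in\N$, the polytope $\LOP(2n)$ has a face linearly isomorphic to $\BQP(n)$.
\end{theorem}

Two consequences are pointed out in~\cite{M17}.
Any two vertices of $\BQP(n)$ are adjacent~\cite{DL}, so the graph of $\LOP(2n)$ contains a clique of size $2^n$.
Every extended formulation of $\BQP(n)$ has at least $1.5^n$ inequalities~\cite{KW}, so the same holds for $\LOP(2n)$.
In the other direction, $\LOP(m)$ has an extended formulation with $m2^{m-1}$ inequalities~\cite{DDFGR}.

\section{Proof of Theorem~\ref{thm:main}}

For $n=1$ both polytopes are the segment $[0,1]$, so let $n\ge2$.
Put $a_i=2i-1$ and $b_i=2i$.
For $\bm{s}\in\{0,1\}^n$ define the word
\[
w(\bm{s})=(b_i)_{i:\,s_i=1}\ \ (a_ib_i)_{i:\,s_i=0}\ \ (a_i)_{i:\,s_i=1},
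\]
where $i$ increases within each of the three blocks.
For example, $w(1,0,1)=26\,34\,15$.
The letters $a_i,b_i$ form an inversion in $w(\bm{s})$ exactly when $s_i=1$.
For two bits we get the four words of Lemma~\ref{lem:four}:
\begin{equation}\label{eq:four}
w(0,0)=1234,\quad w(1,0)=2\,34\,1,\quad w(0,1)=4\,12\,3,\quad w(1,1)=24\,13.
\end{equation}
Given an order $v$ on $[2n]$ and indices $i<j$ in $[n]$, erase all letters except $a_i,b_i,a_j,b_j$, rename these $1,2,3,4$, and call the result $v^{ij}$.
Erasing leaves the surviving letters in their blocks and in the same order, so
\begin{equation}\label{eq:erase}
w(\bm{s})^{ij}=w(s_i,s_j).
\end{equation}

\emph{The face.}
Inequality~\eqref{eq:inv} for $v^{ij}$ is a linear inequality in $\bm{y}(v)$.
By Lemma~\ref{lem:four}, the orders $v$ for which every $v^{ij}$ appears in~\eqref{eq:four} therefore give the vertices of a face $F$ of $\LOP(2n)$.
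By~\eqref{eq:erase}, each $w(\bm{s})$ is such an order.
Conversely, take such an order $v$ and put $s_i=y_{a_ib_i}(v)$.
The only word in~\eqref{eq:four} with $(y_{12},y_{34})=(s_i,s_j)$ is $w(s_i,s_j)$, so $v^{ij}=w(\bm{s})^{ij}$ for all $i<j$.
Any two letters lie in a common quadruple $\{a_i,b_i,a_j,b_j\}$, hence $v=w(\bm{s})$.
Thus the vertices of $F$ are exactly the vectors $\bm{y}(w(\bm{s}))$.

\emph{The isomorphism.}
By~\eqref{eq:erase}, each coordinate of $\bm{y}(w(\bm{s}))$ is a function of two bits $s_i,s_j$ that vanishes at $(0,0)$.
Every such function is a linear combination of $s_i$, $s_j$ and $s_is_j$.
So there is a linear map that sends $\bm{x}(\bm{s})$ to $\bm{y}(w(\bm{s}))$ for all $\bm{s}$.
In~\eqref{eq:four} the letter $4$ precedes $1$ unless both bits are zero, which says that $y_{a_ib_j}=s_i+s_j-s_is_j$.
Hence the linear map
\[
x_{ii}=y_{a_ib_i},\qquad x_{ij}=y_{a_ib_i}+y_{a_jb_j}-y_{a_ib_j}\quad(i<j)
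\]
sends $\bm{y}(w(\bm{s}))$ back to $\bm{x}(\bm{s})$.
The two maps are mutually inverse on the vertices, and therefore on their convex hulls $\BQP(n)$ and $F$.
\qed

\section{Acknowledgements}

The theorem and the face $F$ are due to A.\,N.~Maksimenko~\cite{M17}.
The words $w(\bm{s})$ are his orders read backwards, and~\eqref{eq:inv} is the sum of the three inequalities that he makes tight for each pair $i<j$.
This note contributes only the proof: the reduction to four letters and the count of inversions.

\end{document}
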